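# A SHORT PROOF OF THE GRADIENT APPROXIMATION THEOREM FOR RESTRICTED QUANTAL RESPONSE EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mechanism designer can avoid the full policy space of a Markov game by differentiating through a quantal response equilibrium over a restricted policy set. Anonymous (2026) proved that the resulting gradient error is exponentially small in the payoff gap of the omitted policies. That proof uses five lemmas to compare two response maps, their Jacobians, and two inverse matrices. We give a proof of about one page under the same assumptions. Since the derivative of a softmax depends only on its output, the full equilibrium and the zero-padded restricted equilibrium satisfy the same polynomial sensitivity equation. It is then enough to bound the distance between the equilibria and subtract the two instances of this equation. The argument also yields an explicit constant.

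## 1 INTRODUCTION

Optimizing a mechanism by gradient descent requires the derivative of the players' equilibrium with respect to the mechanism parameters. In a Markov game, there are usually too many policies to compute this derivative. The ECMPO method of Anonymous (2026) therefore differentiates the Quantal Response Equilibrium (QRE) of a game with few policies. Its main guarantee, Theorem 1 of that paper, bounds the gradient error by $C_{\mathrm{loc}}e^{-\lambda\Delta}$, where $\lambda$ is the rationality level and $\Delta$ is the payoff gap of the omitted policies.

The original proof takes about seven pages and treats the two games as different implicit systems. It compares their response maps on a neighborhood (Lemma 1), locates the full equilibrium (Lemmas 2 and 3), and compares both Jacobians of the maps (Lemma 4). It then transports those Jacobians between the equilibria and compares the inverse matrices (Lemma 5).

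Our proof has two components. **One sensitivity equation:** After the fixed-point condition is substituted into the softmax derivative, the policy set disappears from the formula. The two equilibria thus obey the same equation. **One residual estimate:** The restricted equilibrium is the full response to itself, conditioned on the retained policies. This fact, used at a single point, bounds the distance between the equilibria.

The resulting argument needs no comparison of the two maps on a neighborhood, no Lipschitz bounds for their Jacobians, and no perturbation formula for inverses. Beyond elementary calculus, it uses only the Banach fixed-point theorem and the implicit function theorem.

## 2 RELATED WORK

**Differentiating Quantal Response Equilibria** The QRE is due to McKelvey & Palfrey (1995). Turocy (2005) relates the equations of a logit branch to the replicator dynamics, which have the same form on every face of the simplex. Ling et al. (2018) differentiate the optimality conditions of zero-sum games. Their system contains reciprocal probabilities, so it is undefined at a zero-padded profile. The closest work is Anonymous (2026), which contains the theorems below and the only earlier proof of Theorem 1 known to us. Its Proposition 2 already gives the sensitivity equation of a single game. Our Lemma 1 condenses its contraction argument, and the algebraic splitting in our Lemma 2 occurs inside its Lemma 4. What we add is the use of one equation for both games, which makes the other comparisons unnecessary.

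**Errors from Truncation and Inexact Solutions** The total variation error of truncating a distribution equals the discarded mass. Tzachristas et al. (2025, Lemma 4.1) record this elementary fact for the softmax. Gong et al. (2026, Lemma B.6) bound the gradient error of a truncated softmax average, in a setting with no equilibrium feedback. In bilevel optimization, it is standard to bound the error of an implicit derivative by the error of the lower-level solution (Ghadimi & Wang, 2018; Grazzi et al., 2020; Blondel et al., 2022). Our final subtraction follows this pattern. Those results concern a single system at two points, and Proposition 1 is what puts the two games in that position. We prove all the required estimates directly.

## 3 PROBLEM SETTING

**Parameterized Game** Player $i\in\{1,2\}$ has a finite policy set $\Pi_i$. The Markov game enters only through the utility matrices $\mathbb U_1(\theta),\mathbb U_2(\theta)$ and the matrix $\mathbb F(\theta)$ of designer costs $f(\pi_1,\pi_2,\theta)$. All three are continuously differentiable in $\theta\in\mathbb R^d$. We stack a mixed profile into one vector $\sigma=(x,y)$, indexed by the disjoint union of $\Pi_1$ and $\Pi_2$, and set

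$$
\mathbb W\triangleq\begin{bmatrix}0&\mathbb U_1\\ \mathbb U_2^\top&0\end{bmatrix},\qquad
\mathbb V\triangleq\begin{bmatrix}0&\mathbb F\\ \mathbb F^\top&0\end{bmatrix}.
$$

Player $i$ receives $J_i(\sigma,\theta)=x^\top\mathbb U_iy$, and $(\mathbb W\sigma)_a$ is the payoff of policy $a$ against the opponent's mixture. The designer's cost is $F(\sigma,\theta)=x^\top\mathbb Fy=\frac12\sigma^\top\mathbb V\sigma$.

**Full and Restricted Equilibria** Fix nonempty sets $\mathcal S_i\subseteq\Pi_i$. Let $\mathcal R_i=\Pi_i\setminus\mathcal S_i$ and $n=|\mathcal R_1|+|\mathcal R_2|$. The restricted response map is

$$
\bar\Phi_{\mathcal S}(\sigma,\theta)_a\triangleq
\frac{\mathbf 1\{a\in\mathcal S_i\}\,e^{\lambda(\mathbb W\sigma)_a}}{\sum_{c\in\mathcal S_i}e^{\lambda(\mathbb W\sigma)_c}},\qquad a\in\Pi_i, \tag{1}
$$

where $\lambda>0$. The full response map $\Phi_\Pi$ is the case $\mathcal S_i=\Pi_i$. The full QRE $\sigma^*_\Pi(\theta)$ and the zero-padded restricted QRE $\bar\sigma^*_{\mathcal S}(\theta)$ are continuous branches of fixed points of these maps. Given $r>0$, let $B_r$ be the compact convex set of mixed profiles within $\ell_1$-distance $r$ of $\bar\sigma^*_{\mathcal S}(\theta)$.

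If the full game has several QREs, the selected one is understood to lie in $B_r$ whenever $B_r$ contains one. This is automatic when the QRE is unique. Anonymous (2026) makes the same identification after its Lemma 2, and Section 5 shows why it is needed.

**Designer Objectives** We compare the gradients of

$$
G(\theta)\triangleq F(\sigma^*_\Pi(\theta),\theta),\qquad
G_{\mathcal S}(\theta)\triangleq F(\bar\sigma^*_{\mathcal S}(\theta),\theta),
$$

with $\mathcal S$ held fixed. In the original notation, these are $F_\Pi(\sigma^*_\Pi(\theta),\theta)$ and $F_{\mathcal S}(\bar\sigma^*_{\mathcal S}(\theta),\theta)$.

## 4 GRADIENT APPROXIMATION VIA A COMMON SENSITIVITY EQUATION

### 4.1 IMPLICIT DIFFERENTIATION OF BOTH EQUILIBRIA

A dot denotes the derivative with respect to one fixed coordinate of $\theta$. For matrices, $\|\cdot\|_1$ is the induced norm. For a mixed profile $\sigma$, define the matrix $\mathbb D_\sigma$ by

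$$
(\mathbb D_\sigma h)_a\triangleq\sigma_a\Big(h_a-\sum_{c\in\Pi_i}\sigma_ch_c\Big),\qquad a\in\Pi_i. \tag{2}
$$

**Proposition 1** Let $(\Phi,\sigma)$ be either $(\Phi_\Pi,\sigma^*_\Pi)$ or $(\bar\Phi_{\mathcal S},\bar\sigma^*_{\mathcal S})$. At the equilibrium, $\mathrm{Jac}_\sigma\Phi=\lambda\mathbb D_\sigma\mathbb W$. If this matrix has norm less than one, then $\sigma$ is differentiable at $\theta$ and

$$
\dot\sigma=\lambda\mathbb D_\sigma\big(\mathbb W\dot\sigma+\dot{\mathbb W}\sigma\big). \tag{3}
$$

The proof is in Appendix A. *The set $\mathcal S$ does not appear in (3).*

### 4.2 GRADIENT APPROXIMATION ERROR AND CONVERGENCE ANALYSIS

We work under the four assumptions of Anonymous (2026), restated in our notation.

**Assumption 1.** *For some $\Delta>0$, we have $(\mathbb W\sigma)_a\le\max_{c\in\mathcal S_i}(\mathbb W\sigma)_c-\Delta$ whenever $\sigma\in B_r$, $i\in\{1,2\}$, and $a\in\mathcal R_i$.*

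**Assumption 2.** *For some $L<1$, both $\|\mathrm{Jac}_\sigma\Phi_\Pi\|_1$ and $\|\mathrm{Jac}_\sigma\bar\Phi_{\mathcal S}\|_1$ are at most $L$ on $B_r$.*

**Assumption 3.** *On $B_r$, the functions $J_1,J_2,F$ are $C^2$ in $(\sigma,\theta)$, and their derivatives of order at most two, including their values, are uniformly bounded. In addition, $G\ge F^*_\Pi$, and $\nabla G$ is $L_{\mathrm{up}}$-Lipschitz in the Euclidean norm.*

**Assumption 4.** *$2ne^{-\lambda\Delta}\le(1-L)r$.*

Let $M>0$ bound in absolute value the entries of $\mathbb U_1,\mathbb U_2,\mathbb F$ and of their first partial derivatives. Such a bound exists at each $\theta$ because the matrices are finite. Assumption 3 makes it uniform in $\theta$ (Appendix D).

**Theorem 1 (Gradient Approximation Error):** Under Assumptions 1–4,

$$
\|\nabla G(\theta)-\nabla G_{\mathcal S}(\theta)\|_1\le C_{\mathrm{loc}}\,e^{-\lambda\Delta}, \tag{4}
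$$

where

$$
C_{\mathrm{loc}}=\frac{4dnMK^2}{1-L},\qquad K\triangleq1+\frac{4\lambda M}{1-L}.
$$

As in the original theorem, the constant does not depend on $\Delta$. Its size also matters. If $n>0$, then $\Delta\le2M$, so a constant of order $e^{2\lambda M}$ would reduce (4) to boundedness of the gradients. For fixed $L$ and $M$, the constant above grows only quadratically in $\lambda$.

The convergence guarantee follows by the usual descent argument, which we include for completeness.

**Theorem 2 (Convergence of the Surrogate-Gradient Method):** Let $\theta_{t+1}=\theta_t-\eta\nabla G_{\mathcal S_t}(\theta_t)$, where $0<\eta\le1/L_{\mathrm{up}}$. Suppose that Assumptions 1–4 hold at each $(\theta_t,\mathcal S_t)$ for $0\le t<T$. Let $\Delta_{\min}$ be the smallest of the gaps, and let $C_{\mathrm{loc}}$ bound the constants in (4). Then

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla G(\theta_t)\|_2^2\le\frac{2\,(G(\theta_0)-F^*_\Pi)}{\eta T}+C_{\mathrm{loc}}^2e^{-2\lambda\Delta_{\min}}. \tag{5}
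$$

For common $L$ and $M$, replacing $n$ by $|\Pi_1|+|\Pi_2|$ gives one constant for all $T$. Appendices B and C prove the two theorems.

## 5 CASE STUDY: EQUILIBRIUM SELECTION IN A COORDINATION GAME

**Setup** Let $\Pi_i=\{1,2\}$, $\mathcal S_i=\{1\}$, and $\mathbb U_1=\mathbb U_2=\mathbb I_2$. The designer pays $\sin\theta$ at the profile $(2,2)$ and nothing elsewhere. Take $r=L=\Delta=\frac12$ and $\lambda\ge10$. On $B_r$, each player puts mass at most $\frac14$ on policy 2, which gives Assumption 1. The restricted Jacobian is zero, and the full Jacobian has norm at most $2\lambda e^{-\lambda/2}\le\frac12$, which gives Assumption 2. Assumption 4 holds because $4e^{-\lambda/2}\le\frac14$.

**Result** The uniform profile is a full QRE outside $B_r$. Selecting it gives $G=\frac14\sin\theta$, which satisfies Assumption 3, while $G_{\mathcal S}=0$. The gradient error at $\theta=0$ is then $\frac14$ for every $\lambda$. Hence no constant polynomial in $\lambda$ can satisfy (4) under arbitrary equilibrium selection.

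## 6 CONCLUSION

Restricting the policy set moves the equilibrium but preserves its sensitivity equation. This reduces the gradient approximation theorem to a distance estimate and a subtraction. Like the original result, the bound relies on local contraction and is informative only when $ne^{-\lambda\Delta}$ is small.

## A PROOF OF PROPOSITION 1 (THE COMMON SENSITIVITY EQUATION)

*Proof.* It suffices to treat $\Phi=\bar\Phi_{\mathcal S}$, since $\Phi_\Pi$ is a special case. Put $u=\mathbb W\sigma$. For $a\in\mathcal S_i$, differentiating (1) gives

$$
\mathrm d\Phi_a=\lambda\Phi_a\Big(\mathrm du_a-\sum_{c\in\Pi_i}\Phi_c\,\mathrm du_c\Big),
$$

where the terms with $c\in\mathcal R_i$ are zero. For $a\in\mathcal R_i$, both sides vanish. Thus $\mathrm d\Phi=\lambda\mathbb D_\Phi\,\mathrm d(\mathbb W\sigma)$. At a fixed point $\mathbb D_\Phi=\mathbb D_\sigma$, which gives the Jacobian. If its norm is less than one, the implicit function theorem applies to $\sigma-\Phi(\sigma,\theta)=0$, and differentiating this identity gives (3). □

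## B PROOF OF THEOREM 1 (GRADIENT APPROXIMATION ERROR)

Write $\sigma=\sigma^*_\Pi(\theta)$, $\bar\sigma=\bar\sigma^*_{\mathcal S}(\theta)$, and $\delta=\|\sigma-\bar\sigma\|_1$. We suppress the argument $\theta$.

### B.1 PRELIMINARY LEMMAS

**Lemma 1** We have $\delta\le\rho\le r$, where $\rho\triangleq2ne^{-\lambda\Delta}/(1-L)$.

*Proof.* Let $p=\Phi_\Pi(\bar\sigma)$. By Assumption 1, $p_a\le e^{-\lambda\Delta}$ for each omitted policy $a$. Since $\bar\sigma=\bar\Phi_{\mathcal S}(\bar\sigma)$, each player's part of $\bar\sigma$ is that player's part of $p$ conditioned on $\mathcal S_i$. Conditioning removes the omitted mass and adds the same mass to $\mathcal S_i$, so

$$
\|p-\bar\sigma\|_1=2\sum_{a\text{ omitted}}p_a\le(1-L)\rho.
$$

Assumption 4 says that $\rho\le r$, so $\Phi_\Pi$ is $L$-Lipschitz on the convex set $B_\rho$ by Assumption 2. For $\tau\in B_\rho$, it follows that $\|\Phi_\Pi(\tau)-\bar\sigma\|_1\le L\rho+(1-L)\rho=\rho$. Banach's theorem gives a fixed point in $B_\rho$. By Assumption 2 it is the only one in $B_r$, so it is $\sigma$. □

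**Lemma 2** For mixed profiles $\tau,\tau'$ and any vector $h$,

$$
\|\mathbb D_\tau h\|_1\le4\|h\|_\infty,\qquad
\|(\mathbb D_\tau-\mathbb D_{\tau'})h\|_1\le3\|\tau-\tau'\|_1\|h\|_\infty.
$$

*Proof.* Restrict to one player, whose mixtures are $p$ and $q$. Then $|h_a-p^\top h|\le2\|h\|_\infty$, and

$$
p_a(h_a-p^\top h)-q_a(h_a-q^\top h)=(p_a-q_a)(h_a-p^\top h)+q_a(q-p)^\top h.
$$

Sum absolute values over $a$ and over both players, first in (2) and then in this identity. □

### B.2 PROOF OF THEOREM 1

*Proof.* Each $A\in\{\mathbb W,\dot{\mathbb W},\mathbb V,\dot{\mathbb V}\}$ satisfies $\|Av\|_\infty\le M\|v\|_1$ for all $v$. It also satisfies $\|A\tau\|_\infty\le M$ for mixed profiles $\tau$, because each row involves only one player's mixture.

By Lemma 1, Assumption 2 applies at both equilibria. Proposition 1 shows that $\lambda\mathbb D_\sigma\mathbb W$ and $\lambda\mathbb D_{\bar\sigma}\mathbb W$ have norm at most $L$, and that the derivatives $z=\dot\sigma$ and $\bar z=\dot{\bar\sigma}$ satisfy

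$$
z=\lambda\mathbb D_\sigma(\mathbb Wz+\dot{\mathbb W}\sigma),\qquad
\bar z=\lambda\mathbb D_{\bar\sigma}(\mathbb W\bar z+\dot{\mathbb W}\bar\sigma).
$$

The second equation and Lemma 2 give $\|\bar z\|_1\le L\|\bar z\|_1+4\lambda M$, so $\|\bar z\|_1\le K-1$. Now subtract the equations:

$$
z-\bar z=\lambda\mathbb D_\sigma\mathbb W(z-\bar z)+\lambda\mathbb D_\sigma\dot{\mathbb W}(\sigma-\bar\sigma)+\lambda(\mathbb D_\sigma-\mathbb D_{\bar\sigma})(\mathbb W\bar z+\dot{\mathbb W}\bar\sigma).
$$

The first term has norm at most $L\|z-\bar z\|_1$. By Lemma 2, the other two have norms at most $4\lambda M\delta$ and $3\lambda MK\delta$. Therefore

$$
\|z-\bar z\|_1\le\frac{4\lambda M}{1-L}(1+K)\,\delta=(K^2-1)\,\delta.
$$

Since $\mathbb V$ is symmetric, $\dot G=z^\top\mathbb V\sigma+\frac12\sigma^\top\dot{\mathbb V}\sigma$, and the same formula with bars gives $\dot G_{\mathcal S}$. Hence

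$$
\begin{aligned}
|\dot G-\dot G_{\mathcal S}|
&=\Big|(z-\bar z)^\top\mathbb V\sigma+\bar z^\top\mathbb V(\sigma-\bar\sigma)+(\sigma-\bar\sigma)^\top\dot{\mathbb V}\,\frac{\sigma+\bar\sigma}{2}\Big|\\
&\le M\big[(K^2-1)+(K-1)+1\big]\delta\le2MK^2\delta.
\end{aligned}
$$

Summing over the $d$ coordinates of $\theta$ and applying Lemma 1 proves (4). □

## C PROOF OF THEOREM 2 (CONVERGENCE OF THE SURROGATE-GRADIENT METHOD)

This is the standard inexact-gradient argument, which Anonymous (2026) also uses.

*Proof.* Integrating the Lipschitz gradient along a segment gives $G(\theta+v)\le G(\theta)+\langle\nabla G(\theta),v\rangle+\frac{L_{\mathrm{up}}}2\|v\|_2^2$. Put $g_t=\nabla G(\theta_t)$ and $\hat g_t=\nabla G_{\mathcal S_t}(\theta_t)$. Since $\eta L_{\mathrm{up}}\le1$,

$$
G(\theta_{t+1})-G(\theta_t)\le-\eta\langle g_t,\hat g_t\rangle+\frac\eta2\|\hat g_t\|_2^2=\frac\eta2\big(\|\hat g_t-g_t\|_2^2-\|g_t\|_2^2\big).
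$$

Theorem 1 gives $\|\hat g_t-g_t\|_2\le\|\hat g_t-g_t\|_1\le C_{\mathrm{loc}}e^{-\lambda\Delta_{\min}}$. Sum over $t<T$, use $G(\theta_T)\ge F^*_\Pi$, and divide by $\eta T/2$ to obtain (5). □

## D UNIFORMITY OF THE ENTRY BOUND

Let $M_0$ be the uniform bound in Assumption 3, and let $s=\min\{1,r/2\}$. We check that $M=2M_0/s$ is admissible.

Let $A$ be one of $\mathbb U_1,\mathbb U_2,\mathbb F$ or a first partial derivative of one of them. The entries of $Ay=\nabla_x(x^\top Ay)$ are derivatives of $J_1$, $J_2$, or $F$ of order at most two, so $\|Ay\|_\infty\le M_0$ on $B_r$. Write $\bar\sigma=(\bar x,\bar y)$. For $b\in\Pi_2$, let $e_b$ be the corresponding basis vector and put $y=(1-s)\bar y+se_b$. Then $(\bar x,y)\in B_r$ and $sAe_b=Ay-(1-s)A\bar y$. Hence every entry of $A$ is at most $2M_0/s$ in absolute value.

The original constant depends on the same matrices. In particular, the derivatives of $\mathbb U_i$ enter it through the Lipschitz constant of $\mathrm{Jac}_\theta\bar\Phi_{\mathcal S}$ in Lemma 5 of Anonymous (2026).
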